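# Learning Functions of Halfspaces under Log-Concave Distributions: An Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning of an arbitrary Boolean function of $k$ halfspaces in $\mathbb R^d$ when the inputs follow an unknown log-concave distribution. For every fixed $k$ and $\alpha>0$, we give an algorithm with error at most $(1+\alpha)\,\mathrm{opt}+\varepsilon$ and running time polynomial in both $d$ and $1/\varepsilon$. Such a scheme was known for one homogeneous halfspace with spherical or Gaussian inputs. The algorithm grows a linear decision tree. Its main ingredient is a search for directions in which the moments of two measures differ, which stays efficient when one label is very rare. The same guarantee follows, in absolute loss, for ReLU networks of fixed size and any depth.

**Contents.** 1 Introduction. 2 Log-Concave Measures, Polynomials and Moments. 3 Tensors with Bounded Slices. 4 A Spectral Approach to Splitting a Cell. 5 Error Analysis. 6 Consequences and Limitations. A Auxiliary Proofs.

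## 1 Introduction

This paper concerns classifiers that depend on the signs of a few affine functions. Examples include intersections of halfspaces, small linear decision trees and thresholded ReLU networks. We make no assumption on the labels, and compare the learner with the best classifier in the class, whose error is denoted by $\mathrm{opt}$.

Two methods dominate the literature. Polynomial regression reaches error $\mathrm{opt}+\varepsilon$ for many classes and input distributions, but the exponent of the dimension grows with $1/\varepsilon$. Localization runs in polynomial time, but relies on the geometry of a single halfspace. Daniely [6] combined them to obtain error $(1+\alpha)\,\mathrm{opt}+\varepsilon$ in polynomial time, for each fixed $\alpha$, for a homogeneous halfspace on the uniform sphere. He left open the extension to other distributions, such as log-concave ones, and to richer classes, such as functions of halfspaces.

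We obtain both extensions at once. Conditioning on a polyhedron preserves log-concavity, so every node of a linear decision tree presents a problem of the same kind as the root. The difficulty is to split a node efficiently when one of its labels is rare.

The paper has two parts. Sections 2 and 3 contain results on moments and tensors that do not involve labels. Sections 4 and 5 construct and analyze the learner. Section 6 treats neural networks and discusses limitations.

### 1.1 Summary of main results

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{-1,1\}$. Let $\mathcal F_k$ consist of the functions
$$
x\mapsto F(\mathbf 1_{H_1}(x),\dots,\mathbf 1_{H_k}(x)),
$$
where $F:\{0,1\}^k\to\{-1,1\}$ is arbitrary and the $H_i$ are halfspaces. Halfspaces may be open or closed, and their boundaries need not contain the origin. Put
$$
\operatorname{err}(f)=\mathbb P(f(x)\ne y),\qquad \mathrm{opt}_k=\inf_{f\in\mathcal F_k}\operatorname{err}(f).
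$$

Our main result is Theorem 3. Fix $k$ and $\alpha$, and suppose that $x$ has a log-concave density. In time polynomial in $d$, $1/\varepsilon$ and $\log(1/\delta)$, we find a linear decision tree $\hat f$ such that
$$
\operatorname{err}(\hat f)\le(1+\alpha)\,\mathrm{opt}_k+\varepsilon
$$
with probability at least $1-\delta$. The size of the tree is polynomial in $1/\varepsilon$ and independent of $d$.

To outline the proof, consider a node at which both labels have probability at least $\beta$. Suppose that some member of $\mathcal F_k$ beats the best constant by a factor $1+\alpha$. Then the law of the inputs with the rarer label differs from the law of all inputs in a directional moment of bounded degree. Any direction with this property gives a useful split.

A spectral cut-off reduces the search for a direction to dimension $n=\operatorname{polylog}(d/\beta)$. Exhaustive search there would still take quasi-polynomial time. Theorem 1 performs the search in time $\exp(\operatorname{polylog}n)$ for measures satisfying a Poincaré inequality. With arbitrary labels this inequality may fail. We enforce it by discarding sample points, and replace the discarded part by a bounded reweighting of the input distribution. This gives the splitting algorithm of Theorem 2.

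### 1.2 State of the art

**Noiseless learning.** Intersections of a fixed number of halfspaces were treated by Blum and Kannan [3] on the uniform ball, and by Vempala [30] for log-concave inputs; see also [21]. These algorithms use the convexity of the positive region. For arbitrary functions of halfspaces, Alman, Patel and Servedio [1] give a distribution-free algorithm with subexponential running time.

**Additive guarantees.** Polynomial regression attains $\mathrm{opt}+\varepsilon$ under Gaussian inputs [15, 22, 26]. Kane, Klivans and Meka [17] cover functions of halfspaces under log-concave inputs. In these results the exponent of $d$ depends on $\varepsilon$. Statistical query and cryptographic lower bounds indicate that this is necessary, even for one halfspace [9, 10].

**Multiplicative guarantees.** Awasthi, Balcan and Long [2] obtain $O(\mathrm{opt})+\varepsilon$ for a homogeneous halfspace under isotropic log-concave inputs. Approximation schemes for a homogeneous halfspace appear in [6, 8], for spherical or Gaussian inputs. For Gaussian inputs, [11] obtains a constant factor for a general halfspace, and error polynomial in $\mathrm{opt}$ for intersections. The bound for intersections is made nearly linear in $\mathrm{opt}$ in [7], in time exponential in a power of $1/\varepsilon$.

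To our knowledge, Theorem 3 is new already for $k=1$, and for general $F$ it is new already when $\mathrm{opt}_k=0$.

**Techniques.** Our potential function modifies the square-root criterion of Kearns and Mansour [18]; see [16] for related agnostic boosting. Moment tensors are used for dimension reduction under Gaussian inputs in [7, 8]. Iterated Poincaré inequalities and polynomials adapted to a measure appear in [19, 24], and slices of third moments appear in [13]. Lemma 1 combines random tensor contractions, as in [25], with the Gaussian shift proof of the dual Sudakov inequality [23]. Our cutting step is related to the multifilter of [12]. The replacement of discarded points is a weak regularity argument in the style of [14, 28].

## 2 Log-Concave Measures, Polynomials and Moments

We work under the following conditions.

**Assumption 1.**

a) The marginal $\mu$ of $\mathcal D$ on $\mathbb R^d$ has a log-concave density.

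b) The learner has access to independent examples from $\mathcal D$.

Running times are measured in real arithmetic. Sampling Gaussian and uniform variables, diagonalizing symmetric matrices and solving semidefinite programs are treated as exact polynomial-time operations.

We write $\mathcal P_j$ for the polynomials of degree at most $j$. Averages over a finite set $S$ are denoted by $\mathbb E_S$ and $\operatorname{Var}_S$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms.

Log-concavity is preserved by affine changes of coordinates, by taking marginals, and by conditioning on convex sets of positive mass. We also use three known inequalities. The first is due to Klartag [20], and the others can be found in Carbery and Wright [4].

**Proposition 1.** *Let $\mu$ be a log-concave probability measure on $\mathbb R^n$, and let $P\in\mathcal P_j$. Then:*

*i) $\operatorname{Var}_\mu P\le C\log(2n)\,\|\operatorname{Cov}\mu\|\,\mathbb E_\mu|\nabla P|^2$;*

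*ii) $(\mathbb E_\mu|P|^q)^{1/q}\le C_jq^j(\mathbb E_\mu P^2)^{1/2}$ for $q\ge2$;*

*iii) $\mu(|P|<t\,\mathbb E_\mu|P|)\le C_jt^{1/j}$ for $t>0$.*

*Here $C$ is absolute and $C_j$ depends only on $j$.*

If $P$ depends only on the projection onto a subspace $V$, then item i), applied to the marginal, holds with $\dim V$ in place of $n$.

### 2.1 Moments Detect Polyhedra

For a signed measure $\sigma$, define
$$
m_j(\sigma,v)=\int(v\cdot x)^j\,d\sigma(x),\qquad
\Delta_D(\sigma,v)=\max_{0\le j\le D}|m_j(\sigma,v)|.
$$
Call $\mu$ *normalized* if $\operatorname{Cov}\mu\succeq I/2$ and $\mathbb E_\mu xx^\top\preceq2I$.

**Proposition 2.** *For every $k\ge1$ and $w>0$ there are $D\ge2$ and $c_1\in(0,1)$ with the following property. Let $\mu$ be normalized and log-concave on $\mathbb R^d$, and let $K$ be an intersection of at most $k$ halfspaces. If a finitely supported positive measure $\rho$ satisfies*
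$$
\rho(K)\ge\mu(K)+w/2,
$$
*then $\Delta_D(\rho-\mu,v)\ge2c_1$ for some unit vector $v$.*

*Proof.* By projecting onto the span of the normals of the halfspaces, we may assume $d\le k$. If the claim is false, there are triples $(\mu_l,\rho_l,K_l)$ satisfying the hypotheses and
$$
\sup_{|v|=1}\Delta_l(\rho_l-\mu_l,v)\le1/l.
$$
Pass to a subsequence on which $d$ is constant. By Proposition 1 ii), each moment of $\mu_l$ is bounded uniformly in $l$. A further subsequence therefore converges, weakly and in all moments, to a log-concave measure $\mu_\infty$. Its covariance is nonsingular, so it has a density and exponential tails. In particular, it is determined by its moments.

By polarization, all moments of $\rho_l$, including its mass, converge to those of $\mu_\infty$. Hence $\rho_l\to\mu_\infty$ weakly. Weak convergence to an absolutely continuous measure is uniform over measurable convex sets [27]. Thus $\rho_l(K_l)-\mu_l(K_l)\to0$, a contradiction. ∎

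From now on $k,w,D,c_1$ are fixed, and $\Delta=\Delta_D$. The letters $C,c$ denote positive constants that depend only on these parameters and may change between occurrences.

### 2.2 Appell Tensors and Cumulants

**Definition 1.** A finitely supported probability measure $\rho$ is *$B$-regular on a subspace $V$* if
$$
\operatorname{Var}_\rho P\le B\,\mathbb E_\rho|\nabla P|^2
$$
for every $P\in\mathcal P_D$ that depends only on the projection onto $V$.

For a symmetric tensor $T$, write $T[v]=T(v,\dots,v)$. If its order is positive, its *slice norm* is
$$
\|T\|_{\mathrm s}=\sup_{|a|=1}\|T(a,\cdot,\dots,\cdot)\|_F.
$$
This is the Euclidean norm for vectors and the operator norm for matrices.

The Appell tensors $\mathsf A_j(x)$ and the cumulants $\kappa_j$ of $\rho$ are the symmetric tensors defined, for $\theta$ near zero, by
$$
\frac{e^{\theta\cdot x}}{\mathbb E_\rho e^{\theta\cdot x}}=\sum_{j\ge0}\frac{\mathsf A_j(x)[\theta]}{j!},
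\qquad
\log\mathbb E_\rho e^{\theta\cdot x}=\sum_{j\ge1}\frac{\kappa_j[\theta]}{j!}. \tag{1}
$$
The entries of $\mathsf A_j$ belong to $\mathcal P_j$. For $j\le D$, both tensors can be computed in polynomial time.

**Proposition 3.** *Let $\rho$ be $B$-regular on its ambient space. Then:*

*i) $\mathbb E_\rho\langle\mathsf A_j,U\rangle^2\le(j!)^2B^j\|U\|_F^2$ for $j\le D$ and every symmetric tensor $U$ of order $j$;*

*ii) $\|\kappa_j\|_{\mathrm s}\le(j-1)!\,B^{j/2}$ for $2\le j\le D$.*

*Proof.* Equation (1) gives $\mathsf A_0=1$ and, for $j\ge1$,
$$
\mathbb E_\rho\mathsf A_j=0,\qquad
\partial_i\langle\mathsf A_j,U\rangle=j\langle\mathsf A_{j-1},U(e_i,\cdot)\rangle.
$$
Since $\sum_i\|U(e_i,\cdot)\|_F^2=\|U\|_F^2$, item i) follows by induction from Definition 1.

Differentiating the second series in (1) in the direction $a$ gives
$$
\langle\kappa_j(a,\cdot),U\rangle=\mathbb E_\rho\big[(a\cdot x)\langle\mathsf A_{j-1},U\rangle\big].
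$$
For $j\ge2$ the right side is a covariance, and $\operatorname{Var}_\rho(a\cdot x)\le B|a|^2$. Item ii) now follows from item i) and Cauchy–Schwarz. ∎

## 3 Tensors with Bounded Slices

We show how to reproduce the values that several tensors take at an unknown unit vector. The success probability depends on their slice norms and only weakly on the dimension.

### 3.1 Sampling the Contractions of a Tensor

For a symmetric tensor $T$ of order $j\ge3$ on $\mathbb R^n$, let
$$
\mathcal G(T)=\{T(\cdot,a_2,\dots,a_j):|a_2|,\dots,|a_j|\le1\}\subset\mathbb R^n.
$$
This set is compact and symmetric, and its elements have norm at most $\|T\|_{\mathrm s}$.

**Lemma 1.** *Suppose $\|T\|_{\mathrm s}\le A$ with $A\ge2$, and let $\eta\in(0,1)$. One can sample in polynomial time a vector $g$, with $|g|\le2A$, such that every $g^*\in\mathcal G(T)$ satisfies*
$$
\mathbb P(|g-g^*|\le4\eta)\ge q:=\tfrac12\,e^{-4A^2\log(2n)/\eta^2}\Big(\frac{\eta}{2A}\Big)^{A^2/\eta^2}.
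$$
*Consequently, $\mathcal G(T)$ has an $8\eta$-net with at most $1/q$ elements.*

*Proof.* For a tensor $Z$ of order $j-2$, let $L(Z)=T(\cdot,\cdot,Z)$, a symmetric matrix. If $(e_\iota)$ is the standard basis of these tensors, then
$$
a^\top\sum_\iota L(e_\iota)^2a=\|T(a,\cdot)\|_F^2\le A^2|a|^2.
$$
Let $Z$ have independent standard Gaussian entries. The inequality for matrix Gaussian series [29] gives
$$
\mathbb E\|L(Z)\|\le\sqrt{2\log(2n)}\,\Big\|\sum_\iota L(e_\iota)^2\Big\|^{1/2}\le A\sqrt{2\log(2n)}.
$$

Put $t=2A\sqrt{2\log(2n)}/\eta$. The sampler draws $Z$ and forms the span $E$ of the eigenvectors of $L(Z)/t$ whose eigenvalues exceed $2\eta$ in absolute value. It returns a uniform point of the ball of radius $2A$ in $E$.

Write $g^*=L(Z^*)a_2$, where $Z^*=a_3\otimes\dots\otimes a_j$. The symmetric set $\{Z:\|L(Z)\|\le t\eta\}$ has Gaussian measure at least $1/2$. Translating a symmetric set by $z$ multiplies its Gaussian measure by at least $e^{-|z|^2/2}$. Therefore, with probability at least $e^{-t^2/2}/2$,
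$$
\|L(Z)/t-L(Z^*)\|\le\eta.
$$

Assume that this event occurs. Since $j\ge3$, we have $\|L(Z^*)\|_F\le A$. Thus $L(Z^*)$ has at most $A^2/\eta^2$ singular values above $\eta$, and $\dim E\le A^2/\eta^2$. Moreover, $g^*$ is within $3\eta$ of $E$. The returned point is within $\eta$ of the projection of $g^*$ with probability $(\eta/2A)^{\dim E}$. This proves the first claim.

For points at mutual distances greater than $8\eta$, the events in the first claim are disjoint. A maximal family of such points is the required net. ∎

### 3.2 Matching Directional Moments

**Proposition 4.** *Let $T_1,\dots,T_s$ be symmetric tensors on $\mathbb R^n$, with $s\le3D+1$, orders between $1$ and $D$, and slice norms at most $A$, where $A\ge2$. Given $\tau\in(0,1)$, a randomized algorithm outputs a list of vectors in time polynomial in $n,A,1/\tau$. For each fixed unit vector $v$, with probability at least*
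$$
\exp\big(-(A\log(2n)/\tau)^C\big),
$$
*the list contains a vector $u$ such that $|T_i[u]-T_i[v]|\le\tau$ for every $i$.*

*Proof.* Put $\eta=\tau/(D5^D(A+30))$ and take $q$ from Lemma 1. Let
$$
R=\big\lceil\big(CA^2\eta^{-2}\log(2/q)\big)^2\big\rceil
$$
with a sufficiently large constant. Starting from $W=\{0\}$, perform $R$ rounds of the following steps.

1. Draw $z$ uniformly from the ball of radius $2$ in $W$.
2. For each $T_i$ of order at least three, draw $g_i$ by Lemma 1. For each $T_i$ of order two, draw $b_i$ uniformly from $[-2A,2A]$.
3. Find the matrix $\Gamma\succeq0$ of least Frobenius norm such that $\operatorname{tr}\Gamma\le1$ and $|\langle T_i,\Gamma\rangle-b_i|\le\eta$ for all $T_i$ of order two. If there is none, put $\Gamma=0$.
4. Add $u=z+\xi$ to the list, where $\xi\sim N(0,\Gamma)$.
5. Let $\mathcal Z$ consist of the tensors of order one, the vectors $T_iz$ for tensors of order two, and the $g_i$. Replace $W$ by the span $W'$ of $W$, $\mathcal Z$ and the eigenvectors of $\Gamma$ with eigenvalue above $1/R$.

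The dimension of $W$ never exceeds $R(R+s)$.

In a given round, write $v=v_W+r$, where $v_W$ is the projection onto $W$. Call the round *accurate* if the following conditions hold:

- $|z-v_W|\le\eta$;
- $|b_i-T_i[r]|\le\eta$ for each tensor of order two;
- each $g_i$ is within $4\eta$ of a maximizer of $g\mapsto r\cdot g$ on $\mathcal G(T_i)$.

Given the past, this has probability at least $(\eta/2)^{R(R+s)}(\eta q/2A)^s$. Hence all rounds are accurate with probability at least $\exp(-(A\log(2n)/\tau)^C)$. Condition on such an outcome. The vectors $\xi$ do not influence later rounds, so they retain their Gaussian laws.

Each round increases $|v_W|^2$ by $|r_{W'}|^2$, where $r_{W'}$ is the projection of $r$ onto $W'$. Fix a round in which this increase is at most $1/R$. The vectors of $\mathcal Z$ lie in $W'$ and have norm at most $2A$, so
$$
|r\cdot g|\le\eta\qquad(g\in\mathcal Z). \tag{2}
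$$
The matrix $rr^\top$ is feasible in step 3. Optimality gives $\langle\Gamma,rr^\top-\Gamma\rangle\ge0$, and hence
$$
\|\Gamma\|_F^2\le r^\top\Gamma r\le|r_{W'}|^2+1/R\le2/R.
$$
It follows that $\operatorname{Var}(\xi\cdot g)\le\sqrt{2/R}\,|g|^2$ for every vector $g$, and that $\operatorname{Var}T_i[\xi]\le4A^2/R$ for each tensor of order two. Also, $\mathbb E|\xi|^2\le1$.

By the choice of $R$, the Gaussian tail bound and Chebyshev's inequality, the following hold together with probability at least $1/2$:

- $|\xi|\le3$;
- $|\xi\cdot g|\le\eta$ for all $g$ in $\mathcal Z$ or in the nets of Lemma 1;
- $|T_i[\xi]-\langle T_i,\Gamma\rangle|\le\eta$ for each tensor of order two.

We check that $u$ then has the required property. Note that $u-v=(z-v_W)+\xi-r$. For order one, (2) bounds the error by $(A+2)\eta$. For order two,
$$
T_i[u]-T_i[v]=(T_i[z]-T_i[v_W])+2\xi^\top T_iz-2r^\top T_iv_W+(T_i[\xi]-T_i[r]).
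$$
The four terms are bounded by $3A\eta$, $2\eta$, $2(A+1)\eta$ and $3\eta$, respectively.

Finally, let $T_i$ have order $j\ge3$ and let $g\in\mathcal G(T_i)$. Accuracy and (2) give $|r\cdot g|\le5\eta$, while the net gives $|\xi\cdot g|\le25\eta$. Thus $|(u-v)\cdot g|\le(A+30)\eta$. Since $|u|\le5$, replacing the arguments one at a time yields
$$
|T_i[u]-T_i[v]|\le j5^{j-1}(A+30)\eta\le\tau.\qquad∎
$$

**Theorem 1.** *Let $B\ge2$ and $\tau\in(0,1)$. Let $\rho_1,\rho_2,\rho_3$ be $B$-regular on $\mathbb R^n$, with means of norm at most $B$. A randomized algorithm outputs a list of unit vectors in time polynomial in $n,B,1/\tau$ and the support sizes. For each fixed unit vector $v$, with probability at least $\exp(-(B\log(2n)/\tau)^C)$, some $u$ in the list satisfies*
$$
|m_j(\rho_i,u)-m_j(\rho_i,v)|\le\tau\qquad(i\le3,\ j\le D).
$$

*Proof.* By Proposition 3, the cumulants of orders $1,\dots,D$ of the three measures have slice norms at most $A=D!\,B^D$. Apply Proposition 4 to these tensors and the identity matrix, with accuracy $\tau'=\tau B^{-C}$.

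Matching the identity gives $\big||u|-1\big|\le\tau'$. Normalizing $u$ therefore changes each cumulant value by at most $CA\tau'$. A moment of order at most $D$ is a fixed polynomial in these values, which are bounded by $A$. The claim follows when the exponent in $\tau'$ is large enough. ∎

## 4 A Spectral Approach to Splitting a Cell

In this section $\mathcal D$ satisfies Assumption 1, and both labels have probability at least a known number $\beta>0$. In Section 5, it will be the conditional distribution at a node.

Name the labels so that $\pi=\mathbb P(y=1)\le1/2$. Let $\nu$ and $\nu'$ be the laws of $x$ given $y=1$ and $y=-1$. Then
$$
\nu\le\mu/\beta,\qquad \nu'\le2\mu,\qquad \nu-\mu=(1-\pi)(\nu-\nu'). \tag{3}
$$

**Definition 2.** A *witness* is an intersection $K$ of at most $k$ halfspaces such that
$$
\mathbb P(x\in K,\,y=1)-\mathbb P(x\in K,\,y=-1)\ge2w\pi.
$$

A witness satisfies $\nu(K)-\nu'(K)\ge2w$, and at least half of its mass has label $1$. Writing $\mu_K,\nu_K$ for the conditional measures on $K$, we obtain
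$$
\nu(K)\ge\mu(K)+w,\qquad \nu_K\le2\mu_K. \tag{4}
$$

We measure the quality of a finite partition $\Pi$ by
$$
\Phi_p(\Pi)=\sum_{Q\in\Pi}\big(\nu(Q)\nu'(Q)\big)^p.
$$

**Theorem 2.** *There are constants $M$, $p\in[1/3,1/2)$ and $c_0>0$, and an algorithm with running time polynomial in $d,1/\beta,\log(1/\delta)$, that either reports failure or returns a partition $\Pi$ generated by at most $M$ halfspaces. With probability at least $1-\delta$:*

*i) any returned partition satisfies $\Phi_p(\Pi)\le1-c_0\beta$;*

*ii) if a witness exists, a partition is returned.*

The algorithm repeats a randomized trial and tests its output. We first analyze one trial, assuming that $K$ is a witness. The trial does not know $K$.

### 4.1 Empirical Data

Draw $N$ points from $\mu$ and a set $X$ of $N$ points from $\nu$. Denote the empirical measures by $\hat\mu,\hat\nu$, and put $G=X\cap K$.

We use an accuracy parameter $\zeta=c\beta^2\le\min(w/4,1/10)$. Its constant is chosen last, small enough for the requirements below. The constant $M$ is defined in Section 4.3 and does not depend on $\zeta$.

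**Lemma 2.** *For a suitable $N$ polynomial in $d/\beta$, the following hold together with probability at least $1/2$.*

*i) For all $P\in\mathcal P_{D+2}$,*
$$
|\mathbb E_{\hat\mu}P^2-\mathbb E_\mu P^2|\le\zeta\,\mathbb E_\mu P^2,\qquad
\mathbb E_{\hat\nu}P^2\le\mathbb E_\nu P^2+\mathbb E_\mu P^2.
$$

*ii) On intersections of at most $\max(k,M)$ halfspaces, $\hat\mu$ and $\hat\nu$ are within $\zeta$ of $\mu$ and $\nu$. In particular, $|G|\ge wN/2$.*

*iii) $\operatorname{Var}_GP\le3\operatorname{Var}_{\mu_K}P$ for all $P\in\mathcal P_D$.*

*iv) If $S\subset X$ contains at least half of $G$, then $\mathbb E_SP\ge c\,\mathbb E_{\mu_K}P$ for all nonnegative $P\in\mathcal P_{2D}$.*

The proof is in Appendix A. We assume these conclusions until the proof of Theorem 2.

They are invariant under affine changes of coordinates, so we arrange that $\hat\mu$ has mean zero and identity covariance. By item i), $\mu$ is then normalized. Item i), its polarized form and Proposition 1 ii) give, for $|v|\le1$,
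$$
|m_j(\hat\mu,v)|\le C\quad(j\le2D+4),\qquad
m_{2D+2}(\hat\nu,v)\le C/\beta,\qquad
\Delta(\hat\mu-\mu,v)\le C\zeta\le c_1. \tag{5}
$$
Similarly, item i) and Proposition 1 i) show that
$$
\hat\mu\text{ is }C\log(2\dim V)\text{-regular on every nonzero subspace }V. \tag{6}
$$

### 4.2 From Moments to Subspaces and Halfspaces

Call a signed measure $\sigma$ *admissible* if $-\hat\mu\le\sigma\le\hat\nu$.

**Lemma 3.** *There are a constant $c_2\in(0,1)$ and an integer $n\le C\log^C(2d/\beta)$ with the following property. From an admissible $\sigma$ one can compute in polynomial time a subspace $V(\sigma)$ of dimension at most $n$. If $\Delta(\sigma,v)\ge c_1$ for some unit vector $v$, then $\Delta(\sigma,v')\ge2c_2$ for some unit vector $v'\in V(\sigma)$.*

*Proof.* Let $\mathsf A_j$ be the Appell tensors of $\hat\mu$, and put $T_j=\int\mathsf A_j\,d\sigma$ for $0\le j\le D$.

Apply Hölder's inequality with exponent $L=\log(e/\beta)$. By (3) and Proposition 1 ii), every $P\in\mathcal P_D$ satisfies
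$$
\mathbb E_\nu P^2\le\beta^{-1/L}(\mathbb E_\mu|P|^{2L})^{1/L}\le CL^{2D}\,\mathbb E_\mu P^2.
$$
Since $|\sigma|\le\hat\mu+\hat\nu$, Lemma 2 gives $|\int P\,d\sigma|\le CL^D(\mathbb E_{\hat\mu}P^2)^{1/2}$. Take $P=\langle\mathsf A_j,T_j\rangle$. Proposition 3 and (6) yield
$$
\|T_j\|_F\le CL^D\log^{D/2}(2d). \tag{7}
$$

Next, (1) implies
$$
m_j(\sigma,v)=\sum_{i=0}^j\binom ji\,T_i[v]\,m_{j-i}(\hat\mu,v).
$$
For $|v|\le1$, this triangular system has unit diagonal and, by (5), bounded coefficients. Thus there is a constant $C_1\ge1$ such that
$$
C_1^{-1}\Delta(\sigma,v)\le\max_{0\le j\le D}|T_j[v]|\le C_1\Delta(\sigma,v). \tag{8}
$$

Set $\tau=c_1/(2DC_1)$, and view each $T_j$, $j\ge1$, as a $d\times d^{j-1}$ matrix. Let $V(\sigma)$ be spanned by $e_1$ and all their left singular vectors with singular value above $\tau$. The dimension bound follows from (7).

If $a\perp V(\sigma)$, then $\|T_j(a,\cdot)\|_F\le\tau|a|$. The projection $\bar v$ of $v$ onto $V(\sigma)$ therefore satisfies $|T_j[v]-T_j[\bar v]|\le j\tau$. Applying (8) twice gives
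$$
\Delta(\sigma,\bar v)\ge c_1/(2C_1^2)=:2c_2.
$$
Normalizing $\bar v$ cannot decrease this quantity. If $\bar v=0$, the discrepancy is in the total mass, and $v'=e_1$ works. ∎

A moment discrepancy may be caused by a small fraction of distant points. The next lemma allows for this.

**Lemma 4.** *There are constants $\gamma,c_3\in(0,1)$ with the following property. Given an admissible $\sigma$ and a unit vector $u$ with $\Delta(\sigma,u)\ge c_2$, one can find in polynomial time a halfspace $H$ such that either $|\sigma(H)|\ge\gamma$, or*
$$
\hat\nu(H)\ge c_3\beta\quad\text{and}\quad\hat\mu(H)\le10^{-4}\hat\nu(H)^2. \tag{9}
$$

*Proof.* We show that a suitable halfspace has normal $\pm u$. It can then be found by sorting the sample along $u$.

If $|m_0(\sigma,u)|\ge c_2$, one of $\{u\cdot x>0\}$ and its complement has $|\sigma(H)|\ge c_2/2$. Otherwise, $|m_j(\sigma,u)|\ge c_2$ for some $1\le j\le D$. We have
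$$
m_j(\sigma,u)=\int_0^\infty jt^{j-1}\big[\sigma(u\cdot x>t)+(-1)^j\sigma(u\cdot x<-t)\big]\,dt.
$$
Hence there are $t\ge0$ and $H=\{\pm u\cdot x>t\}$ such that
$$
|\sigma(H)|\ge\psi(t):=\frac{c_2}{2D}(1+t)^{-D-1}.
$$

By (5), $\hat\mu(H)\le Ct^{-2D-4}$. Choose a constant $t_0\ge1$ beyond which this bound is at most $10^{-4}\psi(t)^2$, and set $\gamma=\psi(t_0)$. If $t\le t_0$, the first alternative holds.

If $t>t_0$, then $\sigma(H)\ge-\hat\mu(H)>-\psi(t)$. Therefore $\hat\nu(H)\ge\sigma(H)\ge\psi(t)$, which proves the second inequality in (9). The first follows from
$$
\hat\nu(H)\le\frac{C}{\beta t^{2D+2}}\le\frac{C'\psi(t)^2}{\beta}\le\frac{C'\hat\nu(H)^2}{\beta}.\qquad∎
$$

### 4.3 Description of a Trial

Put $M=\lfloor4/\gamma^2\rfloor+1$ and $B=C_2\log(2n)$, where $C_2$ is a sufficiently large constant. Call a partition $\Pi$ *discriminating* if
$$
\sum_{Q\in\Pi}|\hat\nu(Q)-\hat\mu(Q)|>\gamma/2.
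$$
A trial seeks a discriminating partition or a halfspace satisfying (9).

It first computes the top eigenvector $u$ of $\mathbb E_{\hat\nu}xx^\top$. If the eigenvalue exceeds $2$, then $\Delta(\hat\nu-\hat\mu,u)\ge1$. Lemma 4 gives a halfspace $H$ that meets one of the two goals, and the trial returns $\{H,H^c\}$. We may therefore assume
$$
\mathbb E_{\hat\nu}xx^\top\preceq2I. \tag{10}
$$

The trial maintains a set $S\subset X$ and a partition $\Pi$, initially $S=X$ and $\Pi=\{\mathbb R^d\}$. On each cell $Q\in\Pi$, let $h$ equal the fraction of $X\cap Q$ that lies outside $S$, with $h=0$ if $X\cap Q$ is empty. Define
$$
\sigma=\mathbf 1_S\hat\nu+h\hat\mu-\hat\mu. \tag{11}
$$
This measure is admissible. The term $h\hat\mu$ stands in for the discarded points. The trial repeats the following steps.

1. **Project.** Compute $h$, $\sigma$ and $V=V(\sigma)$.

2. **Cut.** Test whether the uniform measure on $S$ is $B$-regular on $V$, by diagonalizing the quadratic form $\operatorname{Var}_SP-B\,\mathbb E_S|\nabla P|^2$. If it is regular, proceed to step 3. Otherwise, take a violating polynomial $P$ and a median $m$ of its values on $S$. Put $\phi=(P-m)|P-m|$, and split $S$ at a uniformly random level of $\phi$ between $\min_S\phi$ and $\max_S\phi$. Keep one side, chosen with probability proportional to its size, and return to step 1.

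3. **Search.** Apply Theorem 1, with $\tau=c_2/5$, to the projections onto $V$ of three measures: the uniform measure on $S$, the measure $\hat\mu$, and the normalization of $(1+h)\hat\mu$. Repeat it enough times to raise its success probability to $1-1/(4M)$. Among the outputs, select $u$ with $\Delta(\sigma,u)\ge c_2$, and obtain $H$ from Lemma 4. If (9) holds, return $\{H,H^c\}$.

4. **Refine.** Split every cell of $\Pi$ by $H$. Return the new partition if it is discriminating. Otherwise, return to step 1.

The trial aborts if a required object is not found, if $\dim V>n$, if $|S|<wN/4$, or if more than $M$ searches would be needed.

Each cut shrinks $S$, so there are at most $N$ cuts. The number of repetitions in a search is at most
$$
\exp\big((C\log(2n))^C\big)\le C'd/\beta,
$$
because $n$ is polylogarithmic in $d/\beta$. A trial therefore runs in polynomial time.

### 4.4 Analysis of a Trial

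Define the *guided trial* by changing one rule: at each cut, keep the side containing more points of $G$, with ties resolved in a fixed way. It is used only in the analysis.

**Lemma 5.** *With probability at least $3/4$, the guided trial discards at most $wN/8$ points of $G$.*

*Proof.* Stop the process as soon as its loss exceeds $wN/8$. Before every cut of the stopped process, $S$ contains at least half of $G$.

By (10) and Lemma 2 iv), applied to $X$, we have $\|\operatorname{Cov}\mu_K\|\le C$. The measure $\mu_K$ is log-concave. Hence the polynomial used in a cut satisfies
$$
\operatorname{Var}_GP\le3\operatorname{Var}_{\mu_K}P\le C\log(2n)\,\mathbb E_{\mu_K}|\nabla P|^2\le B_0\,\mathbb E_S|\nabla P|^2,
$$
where $B_0=C'\log(2n)$ does not depend on $C_2$. Put $s^2=\mathbb E_S(P-m)^2$. Since $P$ violates regularity, we get $\operatorname{Var}_GP\le(B_0/B)s^2$.

The probability that the cut separates $x,x'\in S$ is proportional to $|\phi(x)-\phi(x')|$. Zero is a median of $\phi$, so
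$$
\sum_{x,x'\in S}|\phi(x)-\phi(x')|\ge|S|^2\,\mathbb E_S|\phi|=|S|^2s^2.
$$
On the other hand,
$$
|\phi(x)-\phi(x')|\le|P(x)-P(x')|\,\big(|P(x)-m|+|P(x')-m|\big).
$$
Cauchy–Schwarz and $|G|\le2|S|$ give
$$
\sum_{x,x'\in G\cap S}|\phi(x)-\phi(x')|
\le(2|G|^2\operatorname{Var}_GP)^{1/2}(4|S|^2s^2)^{1/2}
\le6\sqrt{B_0/B}\,|S|^2s^2.
$$

Thus, given the past, the expected number of separated ordered pairs in $G\cap S$ is at most $6\sqrt{B_0/B}$ times the corresponding number in $S$. No pair is separated twice. Summing over the cuts, the expected number of separated ordered pairs of $G$ is at most $6\sqrt{B_0/B}\,N^2$.

A guided cut retains at least $|G|/4$ points of $G$. If it discards $l$ of them, it separates at least $l|G|/2$ ordered pairs. The expected total loss is therefore at most $24\sqrt{B_0/B}\,N/w$. For large $C_2$, this is at most $wN/32$. Markov's inequality completes the proof. ∎

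**Lemma 6.** *As long as at most $wN/8$ points of $G$ have been discarded, each search finds a halfspace with conditional probability at least $1-1/(4M)$.*

*Proof.* By (4) and Lemma 2 ii), the positive measure $\rho=\mathbf 1_S\hat\nu+h\hat\mu$ satisfies
$$
\rho(K)\ge\nu(K)-\zeta-w/8\ge\mu(K)+w/2.
$$
Proposition 2 and (5) give a unit vector $v$ with $\Delta(\sigma,v)\ge c_1$. Lemma 3 then gives a unit vector $v'\in V$ with $\Delta(\sigma,v')\ge2c_2$.

The three measures in step 3 are $B$-regular on $V$. For the first, this was tested in step 2. For the second, it follows from (6). The third has density between $1/2$ and $2$ with respect to the second, which changes the regularity constant by a factor of at most $4$. Their means are bounded by a constant, by (10), the normalization of $\hat\mu$, and $|S|\ge wN/4$.

Theorem 1 therefore applies. With the stated probability, some output $u$ matches the moments at $v'$ of all three measures within $c_2/5$. Since
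$$
\sigma=\mathbf 1_S\hat\nu+(1+h)\hat\mu-2\hat\mu,
$$
the measure $\sigma$ is a combination of the three with total absolute coefficient at most $5$. Hence $\Delta(\sigma,u)\ge c_2$, and Lemma 4 supplies the halfspace. ∎

**Lemma 7.** *At most $M-1$ refinements produce a partition that is not discriminating.*

*Proof.* Under $\hat\nu$, the function $h$ is the conditional expectation of $\mathbf 1_{X\setminus S}$ given $\Pi$. Its energy $\mathbb E_{\hat\nu}h^2$ lies in $[0,1]$. A cut can only increase $h$, so it cannot decrease the energy.

Consider a refinement by $H$ that is not discriminating, and let $h'$ be the new conditional expectation. Since (9) failed, $|\sigma(H)|\ge\gamma$. The function $(1-h)\mathbf 1_H$ takes values in $[0,1]$ and is constant on the new cells. Its integrals under $\hat\mu$ and $\hat\nu$ thus differ by at most $\gamma/2$. By (11),
$$
\gamma/2\le\big|\mathbb E_{\hat\nu}[(h-\mathbf 1_{X\setminus S})\mathbf 1_H]\big|
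=\big|\mathbb E_{\hat\nu}[(h-h')\mathbf 1_H]\big|.
$$
The energy increases by $\mathbb E_{\hat\nu}(h'-h)^2\ge\gamma^2/4$. This can happen at most $\lfloor4/\gamma^2\rfloor$ times. ∎

*Proof of Theorem 2.* Suppose that a witness exists and the conclusions of Lemma 2 hold. By Lemmas 5–7, with probability at least $1/2$, the guided trial meets one of its two goals while keeping $|S|\ge3wN/8$.

Along any guided history, the probability that the actual trial makes the same choices of sides is the product of the ratios of successive set sizes. This product equals $|S_{\mathrm{final}}|/N$, which is at least $w/4$ on the successful histories. Including the probability in Lemma 2, the actual trial meets one of its goals with probability at least $w/16$.

We now bound $\Phi_p$ in the two cases. Choose $p\in[1/3,1/2)$ such that
$$
2^M\sup_{0\le t\le1}(t^p-t^{1/2})\le\gamma^2/256.
$$
Suppose first that $\Pi$ is discriminating. Taking $2^{M+1}\zeta\le\gamma/4$, Lemma 2 ii) and (3) give
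$$
\sum_{Q\in\Pi}|\nu(Q)-\nu'(Q)|\ge\gamma/4.
$$
By Cauchy–Schwarz, the left side is at most $2\sqrt{1-\Phi_{1/2}(\Pi)^2}$. Thus $\Phi_{1/2}(\Pi)\le1-\gamma^2/128$, and $\Phi_p(\Pi)\le1-\gamma^2/256$.

Suppose instead that $H$ satisfies (9). Put $a=\nu(H)$ and $b=\nu'(H)$. Taking $\zeta\le10^{-4}c_3^2\beta^2$, we obtain
$$
a\ge\hat\nu(H)/2\ge c_3\beta/2,\qquad
b\le2\mu(H)\le4\cdot10^{-4}\hat\nu(H)^2\le a^2/216.
$$
Therefore
$$
\Phi_p(\{H,H^c\})\le(ab)^{1/3}+(1-a)^{1/3}\le1-a/6.
$$
In both cases $\Phi_p\le1-3c_0\beta$, where $3c_0=\min(\gamma^2/256,c_3/12)$.

Run $C\log(2/\delta)$ independent trials for each naming of the labels. Using fresh examples, estimate $\Phi_p$ for all returned partitions within $c_0\beta$, with total failure probability at most $\delta/2$. Polynomially many examples suffice, since $|s^p-t^p|\le|s-t|^{1/3}$ on $[0,1]$. Return a partition whose estimate is at most $1-2c_0\beta$, and report failure if there is none. Both assertions follow. ∎

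## 5 Error Analysis

We can now prove the main result. The strict inequality $p<1/2$ is what allows the tree to stop at polynomial size.

**Theorem 3.** *Fix $k\ge1$ and $\alpha\in(0,1]$. There are a constant $C=C(k,\alpha)$ and an algorithm with the following guarantee under Assumption 1. Given $\varepsilon,\delta\in(0,1/2)$, it uses time and samples polynomial in $d,1/\varepsilon,\log(1/\delta)$. With probability at least $1-\delta$, it returns a linear decision tree $\hat f$ with at most $\varepsilon^{-C}$ leaves such that*
$$
\operatorname{err}(\hat f)\le(1+\alpha)\,\mathrm{opt}_k+\varepsilon.
$$

*Proof.* Choose $w$ by $2^{k+1}w=\alpha/(1+\alpha)$, and take $M,p,c_0$ from Theorem 2. Define $\beta$, $J$ and $\varepsilon_1$ by
$$
(3\beta)^{1-2p}=\varepsilon/2,\qquad
J=1+\frac{2^M}{c_0\beta^2},\qquad
\varepsilon_1=\min\Big(\beta,\frac{\varepsilon}{4J}\Big).
$$
For a polyhedron $Q$, put
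$$
a_Q=\mathbb P(x\in Q,\,y=1),\qquad b_Q=\mathbb P(x\in Q,\,y=-1),\qquad e_Q=\min(a_Q,b_Q).
$$

Start with $Q=\mathbb R^d$, and process each cell as follows. Estimate $a_Q,b_Q$ within $\varepsilon_1$. If the smaller estimate is below $2\beta$, declare $Q$ a *light leaf*. In this case $e_Q\le3\beta$.

Otherwise, $e_Q\ge\beta$. The distribution conditioned on $Q$ has a log-concave marginal, and both of its labels have probability at least $\beta$. Apply Theorem 2 to it, obtaining examples by rejection sampling. If a partition is returned, split $Q$ accordingly. If not, declare $Q$ a *terminal leaf*. Label every leaf by its estimated majority label.

Give each cell failure probability at most $\delta/J$, covering the estimates, the call to Theorem 2 and a polynomial cap on rejection sampling. Abort if more than $J$ cells are created. The running time is then polynomial. With probability at least $1-\delta$, none of these failures occurs; assume this from now on.

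*Size of the tree.* Consider the potential $\Psi=\sum_Q(a_Qb_Q)^p$, summed over the current leaves. Initially $\Psi\le1$. Splitting $Q$ multiplies its contribution by $\Phi_p(\Pi)$, and so decreases $\Psi$ by at least
$$
c_0\beta(a_Qb_Q)^p\ge c_0\beta^2.
$$
There are at most $1/(c_0\beta^2)$ splits, and hence at most $J\le\varepsilon^{-C}$ cells. In particular, the algorithm does not abort.

*Light leaves.* Since $e_Q^{2p}\le(a_Qb_Q)^p$,
$$
\sum_{Q\text{ light}}e_Q\le(3\beta)^{1-2p}\Psi\le\varepsilon/2.
$$

*Terminal leaves.* Fix $f\in\mathcal F_k$ and a terminal leaf $Q$. Name the labels so that $e_Q=a_Q$. The region $\{f=1\}$ is a disjoint union of at most $2^k$ sets $K$, each an intersection of $k$ halfspaces. By Theorem 2 ii), none is a witness for the conditional distribution on $Q$. Hence
$$
\begin{aligned}
\mathbb P(x\in Q,\,f(x)\ne y)
&=e_Q-\sum_K\big[\mathbb P(x\in Q\cap K,\,y=1)-\mathbb P(x\in Q\cap K,\,y=-1)\big]\\
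&\ge(1-2^{k+1}w)e_Q=\frac{e_Q}{1+\alpha}.
\end{aligned}
$$
The terminal leaves therefore satisfy $\sum_Qe_Q\le(1+\alpha)\operatorname{err}(f)$.

Finally, the estimated majority label has error at most $e_Q+2\varepsilon_1$ on each leaf. Adding the contributions gives
$$
\operatorname{err}(\hat f)\le(1+\alpha)\operatorname{err}(f)+\varepsilon/2+2J\varepsilon_1
\le(1+\alpha)\operatorname{err}(f)+\varepsilon.
$$
Taking the infimum over $f$ proves the theorem. ∎

## 6 Consequences and Limitations

### 6.1 ReLU Networks

Let $\mathcal N_s$ be the class of feedforward networks with at most $s$ ReLU units and an affine output. Depth, weights and biases are unrestricted. Chen, Klivans and Meka [5] learn bias-free networks of fixed size from noiseless Gaussian examples, in time exponential in a power of $1/\varepsilon$ but with an absolute exponent of $d$. The next result allows arbitrary bounded labels and is polynomial in $1/\varepsilon$, with an exponent that depends on $s$ and $\alpha$.

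**Proposition 5.** *Fix $s$ and $\alpha\in(0,1]$. Suppose that $x$ has a log-concave density and $y\in[0,1]$. In time polynomial in $d,1/\varepsilon,\log(1/\delta)$, one can find a predictor $g$ such that, with probability at least $1-\delta$,*
$$
\mathbb E|g(x)-y|\le(1+\alpha)\inf_{f\in\mathcal N_s}\mathbb E|f(x)-y|+\varepsilon.
$$

*Proof.* Order the units topologically. Once the activation states of the preceding units are known, the input of the next unit is affine in $x$. Thus each function $\mathbf 1_{\{f\ge t\}}$ is computed by a linear decision tree of depth $s+1$. It is therefore a function of at most $k=2^{s+1}$ halfspaces.

Let $m=\lceil4/\varepsilon\rceil$. For $i=1,\dots,m$, apply Theorem 3 to the labels $\mathbf 1_{\{y\ge i/m\}}$, with additive error $1/m$ and failure probability $\delta/m$. Let $g$ be the average of the resulting $\{0,1\}$-valued classifiers.

The average of these labels is within $1/m$ of $y$. Moreover, for every $f$,
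$$
\frac1m\sum_{i=1}^m\big|\mathbf 1_{\{f(x)\ge i/m\}}-\mathbf 1_{\{y\ge i/m\}}\big|\le|f(x)-y|+\frac1m.
$$
Hence $\mathbb E|g-y|\le(1+\alpha)(\mathbb E|f-y|+1/m)+2/m$, which proves the claim. ∎

### 6.2 Dependence on the Fixed Parameters

Since $\mathrm{opt}_k\le1/2$, setting $\alpha=\varepsilon$ gives an additive guarantee. The lower bounds in [9, 10] therefore indicate that the exponent of $d$ must grow as $\alpha\to0$, even for one halfspace and Gaussian inputs.

Our exponent depends on the constants in Proposition 2, which come from compactness, and we give no explicit bound on it. The algorithm is also improper, since its output need not belong to $\mathcal F_k$. Finding the best exponent, and deciding whether a proper approximation scheme exists, remain open.

## A Auxiliary Proofs

*Proof of Lemma 2.* Let $(P_a)$ be an orthonormal basis of $\mathcal P_{D+2}$ in $L^2(\mu)$. It has $m\le(d+1)^{D+2}$ elements. Proposition 1 ii) and (3) give
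$$
\mathbb E_\mu(P_aP_b)^2\le C,\qquad \mathbb E_\nu(P_aP_b)^2\le C/\beta.
$$
For either sample, the empirical Gram matrix of this basis has expected squared Frobenius error at most $Cm^2/(\beta N)$. By Markov's inequality, item i) holds with probability at least $9/10$ when $N\ge Cm^2/(\beta\zeta^2)$.

Intersections of a fixed number of halfspaces have VC dimension $O(d)$. Uniform convergence gives item ii) with probability at least $9/10$ when $N\ge Cd/\zeta^2$. The bound on $|G|$ follows from (4).

Conditionally on $|G|$, the points of $G$ are independent with law $\nu_K\le2\mu_K$. Suppose $|G|\ge wN/2$, and repeat the Gram matrix argument with a basis orthonormal in $L^2(\mu_K)$. With probability at least $9/10$, every $P\in\mathcal P_D$ satisfies
$$
\mathbb E_GP^2\le\mathbb E_{\nu_K}P^2+\mathbb E_{\mu_K}P^2\le3\mathbb E_{\mu_K}P^2.
$$
Applying this to $P-\mathbb E_{\mu_K}P$ proves item iii).

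By Proposition 1 iii), there is a constant $c>0$ such that every nonnegative $P\in\mathcal P_{2D}$ satisfies
$$
\nu_K(P<c\,\mathbb E_{\mu_K}P)\le1/8.
$$
These sets belong to a class of VC dimension at most $(d+1)^{2D}$. For polynomial $N$, with probability at least $9/10$, each of them contains at most a quarter of $G$. Any $S$ containing half of $G$ then has at least $|G|/4\ge wN/8$ points where $P\ge c\,\mathbb E_{\mu_K}P$. Since $|S|\le N$, item iv) follows. A union bound completes the proof. ∎
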